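\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A $1.075$-Approximation for Strategyproof Facility Location\\
with Three Agents on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that place one facility on a circle, aiming to
minimize the sum of the agents' distances to it. For three agents we give a
mechanism that is strategyproof in expectation, always selects a reported
location, and has approximation ratio at most $\frac{43}{40}=1.075$. The best
previous bound was $\frac76$ (Meir, 2019), and the known lower bound for
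mechanisms that select a reported location is $1.0523$. Since
$\frac{43}{40}$ is below Meir's lower bound of $\frac{13}{12}$ for general
graphs, circles are strictly easier than general graphs for three agents. We
also obtain a ratio of $4-2\sqrt2\approx1.172$ for four agents on a circle.
\end{abstract}

\section{Introduction}
A planner asks a group of agents where they are, and then opens a single
facility. Every agent pays her distance to the facility, and the planner would
like the sum of these distances, the \emph{social cost}, to be small. No money
changes hands, so the placement rule alone must make honest reporting a best
response. Such a rule is called \emph{strategyproof}. Following Procaccia and
Tennenholtz~\cite{PT}, we measure it by the worst-case ratio between its social
cost and the optimum.

On a line or a tree, the median is strategyproof and optimal~\cite{Mou,SV}.
This breaks down on a circle. There, deterministic strategyproof mechanisms
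that are onto are dictatorships~\cite{SV}, and they are close to dictatorships
on large discrete cycles~\cite{DFMN}. Randomization helps: with $n$ agents, the
\emph{random dictator} (RD) has ratio $2-\frac2n$~\cite{AFPT09}.

Meir~\cite{Meir} was the first to beat RD on the circle. For three agents, his
\emph{Proportional Circle Distance} (PCD) mechanism has ratio $\frac54$, and
his \emph{Quadratic Circle Distance} mechanism ($\frac14$-QCD) has ratio
$\frac76$. By solving linear programs for discrete circles he obtained a lower
bound of $1.0456$, and of $1.0523$ for \emph{peaks-only} mechanisms, which
always select a reported location. He also proved a lower bound of
$\frac{13}{12}$ for general graphs, and asked whether they are harder than
circles.

Later work has dealt with more agents. Rogowski and Dziubi\'nski~\cite{RD}
showed that an even mixture of RD and PCD has ratio at most $\frac74$ for odd
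$n$. Farjoun~\cite{Far} showed that PCD has ratio $7-4\sqrt2\approx1.343$ for
five agents. As far as we know, $\frac76$ is still the best published bound for
three agents, and the ratio $\frac32$ of RD is the best one for four.

\subsection{Contribution}
Our main result is the \emph{Steep Median} (SM) mechanism for three agents on a
circle. It is peaks-only and strategyproof in expectation
(Theorem~\ref{thm:SP}), and its ratio is at most $\frac{43}{40}$
(Theorem~\ref{thm:ratio}). This removes about four fifths of the gap between
$\frac76$ and the peaks-only lower bound; we do not determine the optimal
ratio. The bound is low enough to answer Meir's question for three agents: some
graphs are strictly harder than every circle (Corollary~\ref{cor:sep}).

Along the way we analyze a simpler mechanism, the \emph{Harmonic Median} (HM),
whose ratio for three agents is $6-2\sqrt6\approx1.101$. Running it on three
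random agents out of four gives ratio $4-2\sqrt2$ for four agents
(Theorem~\ref{thm:four}). Table~\ref{tab} lists the bounds.

We borrow two ideas. The hybrid mechanism of Alon et al.~\cite{AFPT10}, designed
for the maximum cost, already distinguishes between profiles that fit in a
semicircle and those that do not. The QCD mechanism~\cite{Meir} is built by
weighing the derivatives of the selection probabilities against the harm that a
manipulator suffers when her own false report is selected.

No proof relies on computer search. Two technical lemmas are proved in the
appendix.

\section{Preliminaries}
We scale the circle to have circumference $2$. The distance $d$ between two
points is the length of the shorter arc joining them, so antipodal points are
at distance $1$. A \emph{profile} $\boldsymbol a=(a_1,\dots,a_n)$ lists the
agents' locations, also called \emph{peaks}. A \emph{mechanism} maps each
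profile to a lottery over the circle. The cost of agent $i$ is her expected
distance from the facility. We write $SC$ for the sum of the agents' costs
under a lottery or a point, and $OPT$ for the minimum of $SC$ over all points.
For a real number $t$, let $t_+=\max\{t,0\}$.

\subsection{Mechanism Properties}
A mechanism is \emph{strategyproof} (in expectation) if no agent can lower her
cost by changing her report, whatever the others report. It has
\emph{approximation ratio} at most $\phi$ if $SC\le\phi\cdot OPT$ on every
profile. It is \emph{peaks-only} if its lottery is supported on the reports. A
peaks-only mechanism keeps its incentive and approximation guarantees when
locations are restricted to a subset of the circle. All our upper bounds
therefore hold on discrete circles too.

\paragraph{The median.}
If three agents lie in a closed semicircle, their \emph{median} is the location
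of the middle one. Every point costs the two outer agents together at least the
distance between them, so the median is the unique optimal point.

\section{Circles}
Until Section~\ref{sec:four} there are three agents. A profile is \emph{spread}
if it lies in no closed semicircle. In a spread profile, let $L_i<1$ be the
length of the arc facing agent $i$, that is, the arc between the other two
agents that avoids $a_i$. The \emph{deficit} of agent $i$ is $w_i=1-L_i>0$.
Then
\begin{equation}\label{eq:w}
w_1+w_2+w_3=1,\qquad d(a_i,a_j)=w_i+w_j\quad(i\ne j),\qquad SC(a_i)=1+w_i .
\end{equation}
The social cost is concave on each arc between consecutive agents, so it is
minimized at a peak. Hence $OPT=1+\min_iw_i$.

\begin{definition}
A \emph{rule} is a continuous map from deficit vectors $(w_1,w_2,w_3)$ to
probability vectors $(p_1,p_2,p_3)$ that commutes with permutations of the
agents. The mechanism \emph{induced} by the rule selects $a_i$ with probability
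$p_i$ on spread profiles, and selects the median on all other profiles.
\end{definition}

As long as the profile stays spread, an agent cannot change her own deficit.
Fix $w_1\in(0,1)$, let $\ell=1-w_1$, and write $p_i(t)$ for the probabilities at
$(w_1,t,\ell-t)$, where $0<t<\ell$. Agent~1 is then at distance $w_1+t$ from
agent~2 and $1-t$ from agent~3. Her cost when she is truthful is
\[
u(t)=p_2(t)(w_1+t)+p_3(t)(1-t).
\]
The next lemma reduces strategyproofness to bounds on $u'$.

\begin{lemma}\label{lem:crit}
Suppose that for every $w_1$ the functions $p_i(t)$ are piecewise continuously
differentiable, $p_2(t)\to1$ as $t\to0$, and $p_2\ge p_3$ on $(0,\ell/2]$.
Suppose also that for all but finitely many $t\in(0,\ell/2]$,
\begin{enumerate}
\item[(a)] $u'(t)\ge2p_2(t')-1$ whenever $t\le t'\le\ell/2$, and
\item[(b)] $u'(t)\le1-2p_3(t')$ whenever $0<t'\le t$.
\end{enumerate}
Then the induced mechanism is strategyproof.
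\end{lemma}

\begin{proof}
Fix $a_2,a_3$ and consider agent~1. If $a_2=a_3$, she cannot affect the
outcome. If they are antipodal, the truth costs her nothing. Otherwise let $I$
be the shorter arc between them, let $\ell$ be its length, and put
$w_1=1-\ell$. The reports that make the profile spread form the interior of the
arc $J$ antipodal to $I$. We parametrize $J$ by $t\in[0,\ell]$ as above. The
endpoint $t=0$ is the antipode $e$ of $a_3$. There the median is $a_2$, and the
truthful cost is $u(0):=w_1=\lim_{t\to0}u(t)$.

Suppose first that her true location is in $J$. By symmetry we may assume it is
some $t\in[0,\ell/2]$. A report $t'\in(0,\ell)$ costs her
\[
C(t,t')=p_1(t')\,|t-t'|+p_2(t')(w_1+t)+p_3(t')(1-t).
\]
Equivalently,
\[
C(t,t')=\begin{cases}
u(t')-(t'-t)\bigl(2p_2(t')-1\bigr)&\text{if }t\le t',\\
u(t')+(t-t')\bigl(1-2p_3(t')\bigr)&\text{if }t'\le t.
\end{cases}
\]
For $t'\le\ell/2$, integrating (a) or (b) between $t$ and $t'$ gives
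$C(t,t')\ge u(t)$. The mirror image $\ell-t'$ of such a report is no better,
because
\[
C(t,\ell-t')-C(t,t')=p_1(t')\bigl(\ell-t'-t-|t-t'|\bigr)
+\bigl(p_2(t')-p_3(t')\bigr)(\ell-2t)\ge0 .
\]
Every remaining report puts the facility in $I$, at distance at least $w_1+t$
from her. This is at least $u(t)$, since $u'\le1$ by (b).

If her true location is in $I$, the truth costs her nothing. Up to symmetry,
the last case is that $a_1$ lies on the short arc between $a_2$ and $e$. Her
truthful cost is then $d(a_1,a_2)=w_1-d(a_1,e)$. We have just shown that under
every report, the expected distance of the facility from $e$ is at least $w_1$.
By the triangle inequality, its expected distance from $a_1$ is at least
$w_1-d(a_1,e)$.
\end{proof}

\subsection{Harmonic Probabilities}
\begin{definition}
The \emph{Harmonic Median (HM) mechanism} is induced by the rule $p_i=V/w_i$,
where $V=(1/w_1+1/w_2+1/w_3)^{-1}$.
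\end{definition}

If one deficit equals $w$, the reciprocals of the other two sum to at least
$4/(1-w)$. Hence
\begin{equation}\label{eq:V}
V\le\frac{w(1-w)}{1+3w},
\end{equation}
with equality when the other two deficits are equal.

\begin{proposition}\label{prop:HM}
For three agents on a circle, HM is strategyproof and has approximation ratio
$6-2\sqrt6$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:crit}. The function
$p_2(t)=\bigl(1+\frac t{w_1}+\frac t{\ell-t}\bigr)^{-1}$ decreases from $1$,
and $p_3(t)=p_2(\ell-t)$ increases. Also $u=w_1+V$, so $u'=p_2^2-p_3^2$. From
$p_2+p_3\le1$ we get $2p_2-1\le u'\le1-2p_3$. Together with monotonicity, this
gives (a) and (b).

On a spread profile $SC=1+3V$. By \eqref{eq:V} with $w=\min_iw_i$, the ratio is
at most $\frac{1+6w-3w^2}{(1+w)(1+3w)}$. The maximum of this function is
$6-2\sqrt6$, attained at $w\approx0.127$.
\end{proof}

\subsection{The Steep Median Mechanism}
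The incentive constraints of HM have room to spare. We use that room to move
probability to the optimal peak more quickly.

Sort the deficits as $x\le y\le z$, and call the corresponding agents $X,Y,Z$.
The peak of $X$ is optimal. Throughout, let
\[
s=\frac{x+y}2\in\bigl(0,\tfrac13\bigr],\qquad
\tau=\frac xs\in(0,1],\qquad r=z-y=1-4s+x,\qquad m=y+z=1-x .
\]
Since $0\le r\le1-3x$, we have $xr\le\frac1{12}$. Define
\[
\delta_0(s)=\tfrac{10}3s^3(1-3s),\qquad
q_0(s)=\frac{1-s-\delta_0(s)}{2-3s},\qquad
k(s)=\frac{q_0(s)}s-5(1-3s)^2-\tfrac53s^2 .
\]

\begin{definition}
Let
\[
K=k(s)+5r^2+\tfrac53x^2+\tfrac1{20}(1-\tau^8),\qquad q=xK,\qquad
\delta=\tfrac{10}3x^3r .
\]
The \emph{Steep Median (SM) mechanism} is induced by the rule that selects
$X,Y,Z$ with probabilities
\[
p_x=1-q,\qquad p_y=\frac{qz+\delta}m,\qquad p_z=\frac{qy-\delta}m .
\]
\end{definition}

Thus $q=p_y+p_z$ and $\delta=yp_y-zp_z$. The terms $5r^2+\frac53x^2$ are chosen
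to cancel exactly against $\delta$ in the incentive constraints of $Y$ and $Z$.
The function $k$ makes the rule continuous where $X$ and $Y$ trade roles. The
term with $\tau^8$ removes a manipulation that $X$ would otherwise have near
that boundary.

Expanding $k$, and setting $g=-k'/2$, we get
\begin{align*}
k(s)&=\frac1{2s}+\frac{107}{54(2-3s)}-50s^2+\frac{260}9s-\frac{155}{27},\\
g(s)&=\frac1{4s^2}-\frac{107}{36(2-3s)^2}+50s-\frac{130}9 .
\end{align*}
The following estimates are proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
For $0<s\le\frac13$:
\begin{enumerate}
\item[(i)] $\frac12\le q_0\le\frac12+\frac s{2(2-3s)}\le\frac{1+s}2$;
\item[(ii)] $8(s-\frac7{30})_+\le g\le\frac1{4s^2}$, and $k\ge\frac95$;
\item[(iii)] if $s\le\frac17$, then $sg\ge\frac1{4s}-\frac54$;
\item[(iv)] if $s\ge\frac17$, then $k\le\frac{39}{20}+\bigl((1-4s)_+\bigr)^2$.
\end{enumerate}
\end{lemma}

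\begin{lemma}\label{lem:valid}
The SM probabilities form a rule, and
\[
yK\ge\tfrac12,\qquad p_y\ge p_z\ge\tfrac x2,\qquad
q\le\tau\bigl(q_0+\tfrac s{20}\bigr).
\]
\end{lemma}

\begin{proof}
Let $v=s-x=y-s\ge0$ and $\bar K=k+5r^2+\frac53x^2$, so that
$\bar K\le K\le\bar K+\frac1{20}$. Since $1-3s=r+v$, the definition of $k$ gives
\begin{equation}\label{eq:Kbar}
\bar K=\frac{q_0}s-\frac{10}3v(3r+y).
\end{equation}
This yields the bound on $q$, and in particular $q<1$. Multiplying
\eqref{eq:Kbar} by $y=s+v$,
\[
y\bar K=q_0+v\Bigl(\frac{q_0}s-\frac{10}3y(3r+y)\Bigr)\ge q_0\ge\frac12,
\]
because $q_0/s\ge\frac32$ and $y(3r+y)\le y(3-5y)\le\frac9{20}$. Next,
$xr\le\frac1{12}$ gives $\delta\le x^2/2$. Therefore
$mp_z=xyK-\delta\ge xm/2$. Clearly $p_y\ge p_z$, and the three probabilities sum
to $1$.

It remains to check that tied agents get equal probabilities. If $y=z$, then
$\delta=0$ and $p_y=p_z$. If $x=y$, then $q=q_0$ and $\delta=\delta_0$, and the
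identity $(2-3s)q_0+\delta_0=1-s$ says exactly that $p_x=p_y$.
\end{proof}

\begin{theorem}\label{thm:SP}
For three agents on a circle, SM is strategyproof.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:crit}. The rule is smooth as long as
the order of the deficits is fixed. As $t\to0$ with $w_1$ fixed, agent~2 is $X$
and $K$ stays bounded, so $p_2\to1$. We will show that $p_2$ is nonincreasing on
$(0,\ell/2]$, and we check $p_2\ge p_3$ at the end.

Put $\sigma=u'-(2p_2-1)$. Note that $u'\le1-2p_3$ is equivalent to
$\sigma\le2p_1$. For $t\le\ell/2$ we have $w_2\le w_3$, so there are three
cases according to the role of agent~1. Primes denote derivatives with respect
to $t$.

\medskip\noindent\emph{Case I: agent 1 is $Z$.}
Agents 2 and 3 are $X$ and $Y$, and $(x',y',z')=(1,-1,0)$. Hence
\[
xK'=10xr+\tfrac{10}3x^2-\tfrac25\tau^8,\qquad
\delta'=10x^2r+\tfrac{10}3x^3 .
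\]
By \eqref{eq:w}, $u=z+x(1-q)+\delta$. Since $2p_2-1=1-2q$,
\[
\sigma=-x^2K'+\delta'=\tfrac25x\tau^8 .
\]
So $0\le\sigma\le x\le2p_z$. Moreover $q'=K+xK'\ge K-\frac25>0$, and
$mp_y'=p_y+zq'+\delta'\ge0$. Thus $p_2$ is nonincreasing and $p_3$ is
nondecreasing.

\medskip\noindent\emph{Case II: agent 1 is $Y$.}
Agents 2 and 3 are $X$ and $Z$, and $(x',y',z')=(1,0,-1)$. Hence
\[
xK'=-xg-10xr+\tfrac{10}3x^2-\tfrac15\tau^8(2-\tau),\qquad
\delta'=10x^2r-\tfrac{10}3x^3 .
\]
Now $u=y+x(1-q)-\delta$, so
\[
\sigma=-x^2K'-\delta'=x^2g+\tfrac15x\tau^8(2-\tau)\ge0 .
\]
We have $\tau^8(2-\tau)\le1$. Since $xy\le s^2$, Lemmas~\ref{lem:one}
and~\ref{lem:valid} give $xg\le\frac x{4s^2}\le\frac1{4y}\le\frac K2$.
Therefore $\sigma\le x(\frac K2+\frac15)\le q\le2p_y$. The same bounds, with
$k\ge\frac95$, give
\[
q'\ge\tfrac K2-\tfrac15-10xr+\tfrac{10}3x^2
\ge\tfrac7{10}+\tfrac52r^2+\tfrac{25}6x^2-10xr
\ge\tfrac7{10}-4xr\ge\tfrac13 .
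\]
Consequently $mp_z'=p_z+yq'-\delta'\ge\frac x2+\frac x3-10x^2r\ge0$. Again
$p_2$ is nonincreasing and $p_3$ is nondecreasing.

\medskip\noindent\emph{Case III: agent 1 is $X$.}
Agents 2 and 3 are $Y$ and $Z$, and $(x',y',z')=(0,1,-1)$. Put
\begin{equation}\label{eq:DN}
D=xg+20xr-\tfrac15\tau^9,\qquad F=xm+2yz,\qquad N=m-2qy+2\delta-FD .
\end{equation}
Then $q'=-D$ and $\delta'=-\frac{20}3x^3$. Also $mp_y'=zq'-q+\delta'$ and
$mp_z'=yq'+q-\delta'$. Differentiating $u=p_y(x+y)+p_z(x+z)$, and using
$r(q-\delta')=rq+2\delta=m(p_y-p_z)$, we obtain
\[
u'=2(p_y-p_z)-\frac{FD}m,\qquad \sigma=\frac Nm .
\]
Lemma~\ref{lem:X} in Appendix~\ref{app:X} shows that $D\ge0$ and $N\ge0$. It
follows that $\sigma\ge0$, that $p_2$ and $p_2+p_3=q$ are nonincreasing, and
that $u'\le2(p_2-p_3)$.

\medskip\noindent\emph{Combining the cases.}
In every case $\sigma\ge0$ and $p_2$ is nonincreasing, which proves (a).

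Case III occurs exactly when $t\ge w_1$. For $t<w_1$ we have $\sigma\le2p_1$,
and $p_3$ is nondecreasing on $(0,t]$, which proves (b). Now let $t>w_1$. Since
$p_3(t')\le p_3(w_1)$ for $t'\le w_1$, we may assume $w_1\le t'\le t$. At
parameter $w_1$ we have $x=y=w_1$, so $p_2+p_3=q_0(w_1)$ there. By Case III,
Lemma~\ref{lem:valid} and Lemma~\ref{lem:one}(i),
\[
\tfrac12u'(t)+p_3(t')\le p_2(t')+p_3(t')-p_3(t)
\le q_0(w_1)-\tfrac{w_1}2\le\tfrac12 ,
\]
which is (b).

Finally, the motion of Case I leads from any sorted deficit vector to one with
$x=y$, where $p_x=p_y$. Along it $p_x-p_y$ is nonincreasing. So
$p_x\ge p_y\ge p_z$ everywhere, and hence $p_2\ge p_3$ for $t\le\ell/2$.
\end{proof}

\begin{theorem}\label{thm:ratio}
For three agents on a circle, SM has approximation ratio at most
$\frac{43}{40}$.
\end{theorem}

\begin{proof}
SM is optimal on profiles that are not spread. On a spread profile, the excess
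cost is
\[
E=SC-OPT=p_y(y-x)+p_z(z-x)=q\Bigl(\frac{2yz}m-x\Bigr)-\frac{\delta r}m ,
\]
and we must show that $E\le\frac3{40}(1+x)$.

\medskip\noindent\emph{Suppose $s\le\frac17$.}
Lemmas~\ref{lem:one}(i) and~\ref{lem:valid} give
$q\le\tau(\frac12+\frac1{22}+\frac1{140})\le\frac59\tau$. From $(4y-z)^2\ge0$ we
get $\frac{2yz}m\le\frac{32y+2z}{25}$. Substituting $x=\tau s$, $y=(2-\tau)s$ and
$z=1-2s$,
\[
E-\frac3{40}x\le\frac{\tau\bigl(2+s(60-57\tau)\bigr)}{45}-\frac3{40}\tau s .
\]
The right side is affine in $s$. At $s=0$ it is at most $\frac2{45}$. At
$s=\frac17$ it is at most
$\frac{\tau(71-57\tau)}{315}\le\frac{71^2}{228\cdot315}<0.071$. Both values are
below $\frac3{40}$.

\medskip\noindent\emph{Suppose $s\ge\frac17$.}
Let $M=(1-x)(1-3x)\ge r^2$ and $B=2+\frac53x^2$. Since $4yz=m^2-r^2$,
\[
2mE=x\bigl(K(M-r^2)-\tfrac{20}3x^2r^2\bigr).
\]
As $r\ge(1-4s)_+$, Lemma~\ref{lem:one}(iv) gives $K\le B+6r^2$. With
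$\Lambda=4-24x+\frac{29}3x^2$ we get
\[
2mE\le x\bigl(BM+\Lambda r^2-6r^4\bigr)
\le x\Bigl(BM+\frac{(\Lambda_+)^2}{24}\Bigr).
\]
It suffices to bound the last expression by $\frac3{20}(1-x^2)$.

For $0.18\le x\le\frac13$ we have $\Lambda<0$, and
\[
\frac{xBM}{1-x}\le\frac B{12}\le\frac16+\frac x{20}\le\frac3{20}(1+x).
\]
For $0\le x\le0.18$ we show that $R(x)=\frac3{20}(1-x^2)-x(BM+\Lambda^2/24)$ is
positive. Expanding,
\[
R(x)=\frac3{20}-\frac83x+\frac{317}{20}x^2-\frac{314}9x^3+26x^4
-\frac{1921}{216}x^5 .
\]
On this interval $R''\ge31.7-210x+279x^2$. This quadratic is decreasing there
and positive at $0.18$, so $R$ is convex. We have $R(0.14)>0.001$ and
$-0.012<R'(0.14)<0$. The tangent at $0.14$ gives $R>0.001-0.012\cdot0.04>0$.
\end{proof}

The analysis loses little. At deficits $(0.15,0.35,0.5)$, SM uses probabilities
of about $(0.679,0.191,0.130)$, and its ratio exceeds $1.072$.

\subsection{Four Agents}\label{sec:four}
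\begin{theorem}\label{thm:four}
For four agents on a circle, discard a uniformly random agent and run HM on the
other three. This mechanism is strategyproof, and its approximation ratio is at
most $4-2\sqrt2$.
\end{theorem}

\begin{proof}
The mechanism is a fixed lottery over strategyproof mechanisms, so it is
strategyproof. If all four agents lie in a closed semicircle, it selects one of
the two middle agents, which is optimal.

Otherwise, number the agents cyclically. Let $\alpha,\beta,\gamma,\eta<1$ be the
lengths of the arcs from $a_1$ to $a_2$, from $a_2$ to $a_3$, from $a_3$ to
$a_4$, and from $a_4$ to $a_1$. Each of the pairs $\{a_1,a_3\}$ and
$\{a_2,a_4\}$ bounds an arc of length at most $1$. After rotating the labels, we
may assume that $\beta+\gamma\le1$ and $\gamma+\eta\le1$. Then
$SC(a_3)=SC(a_4)=d(a_1,a_3)+d(a_2,a_4)$, so both peaks are optimal by the
triangle inequality. Thus
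\[
OPT=2-\alpha+\gamma,\qquad SC(a_1)-OPT=2(1-\beta-\gamma),\qquad
SC(a_2)-OPT=2(1-\gamma-\eta).
\]

If agent 1 or agent 2 is discarded, HM selects $a_3$ or $a_4$. Suppose agent 4
is discarded. If $\gamma+\eta=1$, HM selects $a_2$, which is then optimal.
Otherwise the remaining profile is spread, with deficits $w_1=1-\beta$,
$w_2=1-\gamma-\eta$ and $w_3=w:=1-\alpha$. The expected excess cost is at most
$2w_1p_1+2w_2p_2=4V$. Discarding agent 3 is symmetric. By \eqref{eq:V} and
$OPT\ge1+w$, the ratio is at most
\[
1+\frac{2w(1-w)}{(1+3w)(1+w)}\le4-2\sqrt2 .
\]
For the last step, put $c=3-2\sqrt2$. The quadratic $(3c+2)w^2+(4c-2)w+c$ has
discriminant zero, and so is nonnegative.
\end{proof}

\section{Beyond Circles}
\begin{corollary}\label{cor:sep}
For three agents, there is a weighted graph on six vertices whose best
strategyproof approximation ratio is strictly larger than that of every
continuous or discrete circle.
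\end{corollary}

\begin{proof}
Circles admit ratio $\frac{43}{40}<\frac{13}{12}$. Meir~\cite{Meir} showed by
linear programming that on the following graph, with agents and facility on
vertices, no strategyproof mechanism beats $\frac{13}{12}$. We include a direct
argument for his bound.

The graph is complete bipartite on $\{b_1,b_2,b_3\}$ and $\{c_1,c_2,c_3\}$. The
edge $b_ic_j$ has length $1$ if $i=j$, and length $2$ otherwise. In the profile
$(b_1,b_2,b_3)$ every vertex has social cost at least $5$. So some agent, say
agent~1, has cost at least $\frac53$. By strategyproofness, in the profile
$(c_1,b_2,b_3)$ the facility is still at expected distance at least $\frac53$
from $b_1$. In that profile $OPT=4$, and every vertex $o$ satisfies
$SC(o)\ge4+\frac12(d(b_1,o)-1)$. The expected social cost is therefore at least
$\frac{13}3$.
\end{proof}

\section{Discussion}
Table~\ref{tab} compares the new bounds with earlier ones. The worst profile
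for $\frac14$-QCD has two antipodal agents and a third halfway between them.
Our three-agent mechanisms are optimal on that profile, and on every profile
that fits in a semicircle. They randomize only on spread profiles, where
Lemma~\ref{lem:crit} turns the design problem into differential inequalities on
a triangle.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & three agents & four agents\\
\hline
RD \cite{AFPT09} & $4/3$ & $3/2$\\
PCD \cite{Meir} & $5/4$ & --\\
$\frac14$-QCD \cite{Meir} & $7/6\approx1.167$ & --\\
\hline
HM & $6-2\sqrt6\approx1.101$ (Prop.~\ref{prop:HM})
   & $4-2\sqrt2\approx1.172$ (Thm.~\ref{thm:four})\\
SM & $43/40=1.075$ (Thms.~\ref{thm:SP}, \ref{thm:ratio}) & --\\
\hline
Lower bound, peaks-only \cite{Meir} & $1.0523$ & --\\
Lower bound \cite{Meir} & $1.0456$ & --\\
\hline
\end{tabular}
\caption{Approximation bounds for randomized strategyproof mechanisms on a
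circle. The lower bounds are quoted for comparison and are not used in our
proofs.}\label{tab}
\end{table}

The optimal ratio for three agents remains open. The constants in SM were chosen
to keep the proofs short, and we do not expect them to be the best possible. We
also do not know whether placing the facility away from the peaks can lower the
ratio; Meir~\cite{Meir} conjectures that it cannot.

\appendix
\section{One-Variable Estimates}\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
(i) We have $2q_0-1=\frac{s-2\delta_0}{2-3s}$ and
$0\le2\delta_0\le\frac59s^2\le s$.

\smallskip
(ii) Since
\[
g''=\frac32\Bigl(\frac1{s^4}-\frac{107}{(2-3s)^4}\Bigr)
\quad\text{and}\quad\Bigl(\frac{13}4\Bigr)^4>107,
\]
$g$ is convex on $(0,\frac8{25}]$. We use two of its tangents, given by
\[
g(\tfrac29)=\tfrac{11}{192},\quad g'(\tfrac29)=-\tfrac{395}{128},\qquad
g(\tfrac14)=\tfrac{23}{150},\quad g'(\tfrac14)=\tfrac{3326}{375}.
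\]
Both tangents are positive at $\frac7{30}$. The first has negative slope, and the
second has slope above $8$. This proves the lower bound on $(0,\frac8{25}]$. On
$[\frac8{25},\frac13]$, bounding each term separately gives
\[
g\ge\tfrac94-\tfrac{107}{36}+16-\tfrac{130}9=\tfrac56>8\bigl(s-\tfrac7{30}\bigr).
\]
In particular $g\ge0$, so $k$ is nonincreasing and
$k\ge k(\frac13)=\frac{49}{27}>\frac95$.

The upper bound on $g$ says that $50s-\frac{130}9\le\frac{107}{36(2-3s)^2}$. For
$s\le\frac{13}{45}$ the left side is nonpositive. For larger $s$ it is at most
$\frac{20}9$, while the right side exceeds $2.3$.

\smallskip
(iii) For $s\le\frac17$ we have $\frac{107}{36(2-3s)^2}+\frac{130}9<15.7$. Hence
\[
\frac1{4s}-sg\le s(15.7-50s)\le\frac{15.7^2}{200}<\frac54 .
\]

(iv) For $s\ge\frac29$ we have $k\le k(\frac29)<1.946$. For
$\frac15\le s\le\frac29$ we have
\[
k\le k(\tfrac15)=\tfrac{41}{21}<\tfrac{39}{20}+\tfrac1{81}
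\le\tfrac{39}{20}+(1-4s)^2 .
\]
On $[\frac17,\frac15]$, convexity gives $g'\le g'(\frac15)<-16$. So
$k-(1-4s)^2$, whose second derivative is $-2g'-32$, is convex there. Its values
at $\frac17$ and $\frac15$ are below $1.944$ and $1.913$, respectively.
\end{proof}

\section{The Agent at the Optimal Peak}\label{app:X}
\begin{lemma}\label{lem:X}
The quantities $D$ and $N$ in \eqref{eq:DN} are nonnegative for all
$0<x\le y\le z$ with $x+y+z=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: $D\ge0$.}
Since $x=\tau s$, it is enough to show that $g+20r\ge\frac\tau{5s}$.
\begin{itemize}
\item If $s\le\frac1{10}$, Lemma~\ref{lem:one}(iii) gives $sg\ge\frac54$.
\item If $\frac1{10}\le s\le\frac14$, then $r\ge x$, so
$20r\ge20\tau s\ge\frac\tau{5s}$.
\item If $s\ge\frac14$, put $\zeta=4s-1\ge0$. Then $x=r+\zeta$, and
\[
\frac\tau{5s}=\frac{16(r+\zeta)}{5(1+\zeta)^2}
\le20r+\frac{16\zeta}{5(1+2\zeta)}\le20r+2\zeta+\frac1{10}\le20r+g .
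\]
The middle inequality is equivalent to $4\zeta^2-\zeta+\frac1{10}\ge0$. The last
one follows from Lemma~\ref{lem:one}(ii).
\end{itemize}

\noindent\emph{Step 2: $N\ge0$ when $x=y=s$.}
Here $\tau=1$, $r=1-3s$ and $F=F_0:=s(3-5s)$. So $N$ equals
\[
N_0=1-s-2sq_0+2\delta_0-s^2(3-5s)\bigl(g+20(1-3s)\bigr)+\tfrac15s(3-5s).
\]
Differentiate the identity $(2-3s)q_0+\delta_0=1-s$ with respect to $s$, using
$(q_0/s)'=-2g-30(1-3s)+\frac{10}3s$. This gives
\[
2s^2(2-3s)g=s+(2-6s)q_0+2\delta_0-20s^2(1-3s)(3-5s).
\]
Therefore
\[
N_0=s^2(1-s)g+\tfrac15s(3-5s)-(2q_0-1)(1-2s)
=s^2(1-s)g-\frac{s\,\Psi(s)}{15(2-3s)},
\]
where $\Psi(s)=-3+27s-145s^2+500s^3-600s^4$.

We have $\Psi(\frac7{30})=-\frac{19}{900}$. For $s\le\frac7{30}$, the derivative
satisfies $\Psi'\ge27-290s+900s^2>0$. For $s\ge\frac7{30}$,
\[
\Psi'=27-s(290-1500s+2400s^2)\le27-55s<15 .
\]
Hence $\Psi\le15(s-\frac7{30})_+$. By Lemma~\ref{lem:one}(ii),
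\[
N_0\ge s\Bigl(s-\frac7{30}\Bigr)_+\Bigl(8s(1-s)-\frac1{2-3s}\Bigr)\ge0,
\]
because $8s(1-s)>1$ on $[\frac7{30},\frac13]$.

\medskip\noindent\emph{Step 3: $N\ge N_0$ for fixed $s$.}
Let $v=s-x$, $\xi=xr$, $\xi_0=s(1-3s)$ and $H=4s(1-2s)$. Then
\[
F=H-\xi,\qquad F_0=H-\xi_0,\qquad \xi_0-\xi=v(s+r)\ge0,\qquad s+r=1-2s-v .
\]
With $\bar K$ as in \eqref{eq:Kbar}, we can write
$N-N_0=v+T_1+gT_2+20T_3+T_4$, where
\begin{align*}
T_1&=2sq_0-2xy\bar K-2(\delta_0-\delta), & T_2&=sF_0-xF,\\
T_3&=\xi_0F_0-\xi F, & T_4&=\tfrac15(F\tau^9-F_0)-\tfrac1{10}xy(1-\tau^8).
\end{align*}
For $T_1$ we use $xy\le s^2$, equation \eqref{eq:Kbar}, and
\[
\delta_0-\delta=\tfrac{10}3\bigl(s^3v+r(s^3-x^3)\bigr)
\le\tfrac{10}3v(s^3+3s^2r).
\]
For $T_4$ we use $F\ge F_0$ and $xy\le s^2$. The four terms satisfy
\begin{align*}
T_1&\ge\tfrac{20}3v\bigl(s^2(3r+y)-s^3-3s^2r\bigr)\ge0,\\
T_2&=v\bigl(F_0-x(s+r)\bigr)\ge v\bigl(F_0-s(1-2s)\bigr)=vs(2-3s),\\
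T_3&=(\xi_0-\xi)(H-\xi_0-\xi)\ge v(1-2s-v)\cdot2s(1-s),\\
T_4&\ge-\bigl(\tfrac15F_0+\tfrac1{10}s^2\bigr)(1-\tau^9)
=-\tfrac3{10}s(2-3s)(1-\tau^9).
\end{align*}
Let $\bar v=\min\{v,s/9\}$. Since $1-\tau^9\le\min\{1,9(1-\tau)\}$, we have
$s(1-\tau^9)\le9\bar v$. Also
\[
v(1-2s-v)-\bar v(1-2s-\bar v)=(v-\bar v)(s+r-\bar v)\ge0 .
\]
Setting $P(s)=40s(1-s)(1-\frac{19}9s)$, we conclude that
\[
N-N_0\ge\bar v\Bigl(1+s(2-3s)g+P(s)-\tfrac{27}{10}(2-3s)\Bigr).
\]
It remains to show that the bracket is nonnegative.

If $s\le\frac17$, then $P(s)\ge40s(1-\frac{28}9s)\ge14s(2-3s)$. By
Lemma~\ref{lem:one}(iii), the bracket divided by $2-3s$ is at least
\[
\frac12+\frac1{4s}-\frac54+14s-\frac{27}{10}\ge\sqrt{14}-3.45>0 .
\]
If $\frac17\le s\le\frac13$, then since $g\ge0$ it suffices to show that
$P(s)\ge4.4-8.1s$. The function $P$ is concave on this interval, so we only
check the endpoints. There $P(\frac17)>3.4$ and $P(\frac13)>2.6$, while the
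right side is below $3.25$ at $\frac17$ and equals $1.7$ at $\frac13$.
\end{proof}

\end{document}
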